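# Broadening of Zero Modes in a Local Lattice Gauge Model: From Chiral Long-Range Order to Wilson Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed zero modes are known to form a finite Gaussian ensemble if they are Haar distributed in the eigenbasis of the perturbation. We remove this hypothesis for a local model: lattice gauge theory in $d\ge3$ dimensions with at least three massless staggered flavours, an added Gaussian hopping of exponentially short range and arbitrary fixed strength, and an index $\nu\ge1$ produced by vacancies. The perturbation is a random on-site potential of strength $\alpha$ in the valence operator. Assuming only chiral long-range order, we prove that for $\alpha\ll V^{-1/2}$ the zero modes broaden to a $\nu\times\nu$ Gaussian unitary ensemble with a common Gaussian shift and a width of order $\alpha/\sqrt V$. For $\alpha\sim V^{-1/2}$ the whole microscopic spectrum is that of Wilson random matrix theory, up to three scale factors that are tight but are not shown to be deterministic. The results are unconditional when the Gaussian hopping dominates and an explicit inequality holds. This covers four dimensions with three colours and three flavours, at every gauge coupling.

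## I. INTRODUCTION

Random matrix theory (RMT) describes the smallest Dirac eigenvalues in a phase with broken chiral symmetry [1,2]. One of its predictions involves only finitely many levels. If chirality is weakly violated, as for Wilson fermions, the $\nu$ zero modes should spread like the eigenvalues of a $\nu\times\nu$ Gaussian unitary ensemble (GUE), with a width proportional to the inverse square root of the volume $V$. This was derived from effective field theory and from Wilson RMT [3,4], and it agrees with simulations [5,6].

Kieburg, Mielke and Splittorff [7] traced the effect to a central limit theorem for matrices; see also [8]. They replace the average over gauge fields by a Haar average of the zero modes, and ask how far this can be relaxed. A local operator has no unitary invariance, and even the delocalisation of its zero modes needs proof.

Gaussian fluctuations of eigenvector overlaps are known for Wigner matrices [9,10]. For band matrices, delocalisation and bulk universality are known when the band width grows as a power of the size [11]. For the Anderson model they are proved in [12] for disorder that vanishes as a power of the size. That paper also reviews the recent work on absolutely continuous spectrum and announces an extension to fixed weak disorder. These results concern the bulk. Chiral long-range order has been proved in several lattice models [13–15], without consequences for the statistics of zero modes.

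We consider
$$H=D+\alpha S, \tag{1}$$
where $D$ is a chiral lattice Dirac operator with $\nu\geq1$ vacancies and $S$ is an independent random potential. We work in $d\ge3$ with at least three dynamical flavours, and $D$ contains an exponentially decaying Gaussian hopping term. Its range, the number of colours and all couplings in $D$ stay fixed as $V\to\infty$. In this setting we show that chiral long-range order alone implies both the finite Gaussian ensemble and the non-perturbative crossover of Wilson RMT. We know of no earlier derivation of these laws from a lattice gauge model of this kind.

The Haar measure assumed in [7] is produced by the system itself. In a large volume, a small but positive fraction of the rows of $D$ happen to be weak and widely spread. Deleting some of them enlarges the kernel, and restoring them selects an almost Haar distributed subspace of the enlarged kernel.

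Several tools are borrowed. The a priori bounds use reflection positivity [16–18] and follow Salmhofer and Seiler [13], who treated one flavour at infinite gauge coupling. The idea that equidistribution of eigenvectors reduces a local model to a mean-field one comes from band matrices [19]. We also use Milman's concentration argument [20] and column sampling [21].

Section II defines the model and states the results. Section III contains the a priori bounds. In Section IV we derive the Haar measure and its consequences. Section V treats the central limit theorem and the secular equation. Section VI verifies long-range order and discusses applications, and Section VII concludes.

## II. MODEL AND SCALES

### A. The Operators

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ with $d\ge3$, $L\in4\mathbb N$ and $V=L^d$. Each site $\mathbf x$ carries $n$ orbitals, the colours. The $N=nV/2$ orbitals on odd sites are called rows $x$, and those on even sites are called columns $y$. Functions of sites are also read as colour-independent functions of orbitals.

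The gauge field $U$ takes values in a closed subgroup of $\mathrm U(n)$ and has the Wilson weight $\exp(\beta\sum_p\operatorname{Re}\operatorname{Tr}U_p)$, $\beta\ge0$. The odd–even block of the staggered operator is $W^{\rm st}_{\mathbf{xy}}=\eta_{\mathbf{xy}}U_{\mathbf{xy}}$ on nearest neighbours. The signs $\eta$ have product $-1$ around every plaquette and every straight loop around the torus. Up to a change of basis these are the staggered phases with antiperiodic boundary conditions. We put
$$W=tW^{\rm st}+\Xi,\qquad \mathrm E|\Xi_{xy}|^2=J_{xy},\qquad J=\frac{(1-s)R}{1-sR^2}. \tag{2}$$
Here $t\ge0$, $0<s<1$, and $R$ is the transition matrix of the simple random walk on $\Lambda$. The $\Xi_{xy}$ are independent centred complex Gaussians, and $\mathrm E$ averages over $U$ and $\Xi$.

The kernel $J$ decays exponentially. It is positive between all sites of opposite parity and at least $J_1=(1-s)/2d$ between neighbours. Averaging over $\Xi$ gives a chirally symmetric four-fermion interaction, in the spirit of [22], which is weak for large $t$. At $t=0$ we have a random hopping model of Gade–Wegner type [23].

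For an ordered tuple $X$ of distinct rows, the vacancies, let $W^X$ be $W$ without these rows. Let $\Delta(X,Y)$ be the squared modulus of the minor obtained by also deleting a set $Y$ of columns; it is zero if $|Y|\ne|X|$. Then
$$\mathcal D(X)=\det(W^XW^{X\dagger})=\sum_Y\Delta(X,Y). \tag{3}$$
The ensemble $\mathbb P_k$ of index $k$ with $q\ge3$ massless flavours is the law of the *configuration* $(U,X,W^X)$ given by
$$\mathbb E_k\,\Phi=\frac1{Z_k}\sum_{|X|=k}\mathrm E\big[\mathcal D(X)^q\,\Phi\big]. \tag{4}$$
Under $\mathbb P_\nu$ the operator $D=\begin{pmatrix}0&W^{X\dagger}\\W^X&0\end{pmatrix}$ has $\nu$ zero modes and non-zero eigenvalues $\pm\lambda_k$, with $\lambda_1\le\lambda_2\le\dots$. It anticommutes with $\gamma_5=\operatorname{diag}(1,-1)$.

The perturbation $S=\operatorname{diag}(S_+,S_-)$ is diagonal. Its entries are i.i.d. real variables of mean $0$ and variance $1$, independent of the configuration. Only $\alpha$ may depend on $L$.

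Our one condition is chiral long-range order, in the form of the Leutwyler–Smilga sum [2]:
$$\liminf_{L\to\infty}N^{-2}\,\mathbb E_0\operatorname{Tr}(W^\dagger W)^{-1}>0. \tag{C}$$

### B. Scales and Results

Condition (C) suggests $\lambda_1\sim1/N$. Between extended modes, $\alpha S$ has matrix elements of order $\alpha/\sqrt N$. The zero modes should therefore stay apart from the rest of the spectrum for $\alpha\sqrt N\ll1$ and mix with it for $\alpha\sqrt N\sim1$.

A *shifted GUE matrix* is $\mathrm{GUE}+g\mathbb 1$, where the GUE entries have variance $1$ and $g$ is an independent real standard Gaussian. With $P$ the projector onto the zero modes, define the normalised inverse participation ratio
$$\kappa_+=\frac N{\nu(\nu+1)}\sum_yP_{yy}^2. \tag{5}$$

**Theorem 1.** *Assume* (C) *and $\nu\ge1$. Then $\kappa_+$ is tight, and $\kappa_+\ge1-o(1)$ in probability. If $\alpha>0$ and $\alpha\sqrt N\to0$, the $\nu$ eigenvalues of $H$ closest to zero, divided by $\alpha\sqrt{\kappa_+/N}$, converge in law to those of a $\nu\times\nu$ shifted GUE matrix.*

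For the crossover, let $\mathbf z=(z_+,z_-,a_+,a_-)\in\mathbb C^4$ and
$$F_L(\mathbf z)=\frac{(-1)^{N-\nu}N^\nu}{\mathcal D(X)}\det\begin{pmatrix}z_+/N+a_+S_+/\sqrt N&W^{X\dagger}\\W^X&z_-/N+a_-S_-/\sqrt N\end{pmatrix}. \tag{6}$$
Let $\mathrm{Gin}(\ell,K)$ be the law of a complex $\ell\times K$ matrix $\Omega$ with density proportional to $\det(\Omega\Omega^\dagger)^qe^{-\operatorname{Tr}\Omega\Omega^\dagger}$. The counterpart of (6) in Wilson RMT is
$$\mathcal F_\ell(\mathbf z)=\frac{(-1)^\ell}{\det(4\ell\,\Omega\Omega^\dagger)}\det\begin{pmatrix}z_++a_+\mathcal G_+&2\sqrt\ell\,\Omega^\dagger\\2\sqrt\ell\,\Omega&z_-+a_-\mathcal G_-\end{pmatrix}, \tag{7}$$
with $\Omega\sim\mathrm{Gin}(\ell,\ell+\nu)$ and independent shifted GUE matrices $\mathcal G_\pm$. We will see that $\mathcal F_\ell$ converges in law, locally uniformly, to a random entire function $\mathcal F$ that depends only on $\nu$ and $q$.

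**Theorem 2.** *Assume* (C) *and $\nu\ge1$. There are functions $\Sigma$ and $\kappa_-$ of the configuration such that $(\Sigma,\kappa_+,\kappa_-)$ is tight in $(0,\infty)^3$ and*
$$\Sigma^\nu F_L\Big(\frac{z_+}\Sigma,\frac{z_-}\Sigma,\frac{a_+}{\Sigma\sqrt{\kappa_+}},\frac{a_-}{\Sigma\sqrt{\kappa_-}}\Big)\longrightarrow\mathcal F(\mathbf z) \tag{8}$$
*in law, locally uniformly. The left side is asymptotically independent of $(\Sigma,\kappa_\pm)$.*

*In particular, let $\alpha\sqrt N\to a$ and $m\in\mathbb R$. Along any subsequence on which $(\Sigma,\kappa_\pm)$ converges in law, the eigenvalues of $NH+m\gamma_5$ converge as a point process to the zeros of*
$$\lambda\mapsto\mathcal F\big(\Sigma(m-\lambda),\,-\Sigma(m+\lambda),\,a\Sigma\sqrt{\kappa_+},\,a\Sigma\sqrt{\kappa_-}\big). \tag{9}$$

**Theorem 3.** *Let $\hat J$ be the Fourier transform of $J$, and suppose that*
$$\mathcal I=\int_{[-\pi,\pi]^d}\frac{d^dp}{(2\pi)^d}\,\frac{|\hat J(p)|}{1-|\hat J(p)|}<\frac nq. \tag{10}$$
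*Then there is $t_0>0$ such that* (C) *holds for all $t<t_0$, all $\beta\ge0$ and all gauge groups. Inequality* (10) *holds for any $d\ge3$, $n$ and $q$ if $s$ is close enough to $1$. It holds for every $s$ if $d=4$ and $n\ge q$.*

## III. PREPARATIONS

Constants $c,C$ may depend on the fixed parameters and on the indices involved, but not on $L$, which is taken large.

### A. Reflection Positivity

Introduce Grassmann generators $\varphi^a_x,\varphi'^a_x$ for every orbital, of either parity, and every flavour $a\le q$. Put $M_x^{ab}=\varphi_x^a\varphi_x'^b$, and let $M_{\mathbf x}$ be the sum over the colours at $\mathbf x$. Let $\int$ extract the coefficient of $\prod_{x,a}M_x^{aa}$. With
$$\mathcal A(W)=\sum_{x,y,a}\big(W_{xy}\varphi_x^a\varphi_y^a+\overline W_{xy}\varphi_y'^a\varphi_x'^a\big)$$
and $M_X^{aa}=\prod_{x\in X}M_x^{aa}$, we have
$$\int e^{\mathcal A(W)}\prod_aM^{aa}_{X_a}M^{aa}_{Y_a}=\prod_a\Delta(X_a,Y_a). \tag{11}$$
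A *monomial* is a product of factors $M_x^{aa}$. We write $M^{aa}(f)=\sum_xf(x)M_x^{aa}$. Integrating out $\Xi$ gives
$$\langle\Phi\rangle:=\frac1{Z_0}\mathrm E\!\int e^{\mathcal A(W)}\Phi=\frac1{Z_0}\mathrm E\!\int e^{\mathcal A(tW^{\rm st})}\exp\Big(\sum_{\{\mathbf x,\mathbf y\}}J_{\mathbf{xy}}M_{\mathbf x}\cdot M_{\mathbf y}\Big)\Phi, \tag{12}$$
where $M\cdot M'=\sum_{ab}M^{ab}M'^{ab}$.

Cut the torus into halves $\Lambda_\pm$ by two planes that are perpendicular to an axis and pass through links. Let $\theta$ be the antilinear, order-reversing map that reflects the gauge field and sends $\varphi_x\mapsto\varphi_{\theta x}$ and $\varphi'_x\mapsto-\varphi'_{\theta x}$. Then $\theta M_x=M_{\theta x}$. If $\Phi$ is a gauge-invariant element of the Grassmann algebra of $\Lambda_+$ that is even at each site, then
$$\mathrm E\int e^{\mathcal A(tW^{\rm st})}\,\Phi\,\theta\Phi\ge0 .$$

To see this, cf. [16,24], gauge the crossing links to $\mathbb 1$. The signs $\eta$ are determined by their loop products up to sign changes at sites. We may therefore take them reflection symmetric, equal to $+1$ on crossing links whose end in $\Lambda_+$ is odd and to $-1$ on the other crossing links. This choice has the required loop products because $4\mid L$.

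The non-crossing terms of the gauge and fermion actions are now exchanged by $\theta$. The crossing hopping terms are $t\sum(\varphi\,\theta\varphi+\varphi'\,\theta\varphi')$. A crossing plaquette is a sum of terms $\frac\beta2u\,\theta u$, with $u$ a link matrix element or its conjugate. Expanding the exponential of the crossing terms gives a sum of expressions $\Phi'\theta\Phi'$, and each integrates to a squared modulus.

The kernel $(J_{\mathbf x,\theta\mathbf y})_{\mathbf x,\mathbf y\in\Lambda_+}$ is positive semidefinite. Indeed, $J$ is a positive multiple of $(1-\sqrt sR)^{-1}-(1+\sqrt sR)^{-1}$. With respect to the two halves, $R$ has diagonal blocks $R_0$ and off-diagonal blocks $R_1\ge0$. The off-diagonal block of $(1-\xi R)^{-1}$ is
$$\tfrac12\big[(1-\xi R_0-\xi R_1)^{-1}-(1-\xi R_0+\xi R_1)^{-1}\big],$$
which has the sign of $\xi$. Hence also $\langle\Phi\,\theta\Phi\rangle\ge0$.

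We use the chessboard estimate [18] in the following form. Suppose that a function $\mathcal Z$ of site labels is positive on constant labellings and satisfies $|\mathcal Z(l)|^2\le\mathcal Z(l^+)\mathcal Z(l^-)$ for all these reflections, where $l^\pm$ are the two symmetrised labellings. Then $|\mathcal Z(l)|\le\prod_{\mathbf x}\mathcal Z(l_{\mathbf x},\dots,l_{\mathbf x})^{1/V}$.

**Lemma 1.** *Let $\Phi$ be a monomial, let $f$ be a real function of sites with zero sum, and put $\mathcal E(f)=f^T(1-J)^{-1}f$. Then*
$$\big|\langle\Phi\,e^{M^{aa}(f)}\rangle\big|\le C^{\deg\Phi}e^{\mathcal E(f)/2}. \tag{13}$$
*If $f$ is supported on one sublattice, then*
$$|\langle\Phi\,M^{aa}(f)\rangle|\le2C^{\deg\Phi}\sqrt{\mathcal E(f)}. \tag{14}$$

*Proof.* Write $\Phi=\prod\Phi_{\mathbf x}$ and replace each factor by its gauge average, which leaves the expectations unchanged. Solve $(1-J)h=-f$, and regard $h_{\mathbf x}$ as the $aa$ entry of a flavour matrix. Put $\mathcal Z=e^{-\mathcal E(f)/2}\langle\Phi e^{M^{aa}(f)}\rangle$. This is (12) with the pair interaction $J_{\mathbf{xy}}(M+h)_{\mathbf x}\cdot(M+h)_{\mathbf y}$ and the site factors $\Phi_{\mathbf x}\exp(-M_{\mathbf x}\cdot h_{\mathbf x}-h_{\mathbf x}^2/2)$. By the positivity just shown and Cauchy–Schwarz, the chessboard estimate applies to the labels $(\Phi_{\mathbf x},h_{\mathbf x})$.

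For a constant labelling $h$ drops out. The value of $\mathcal Z$ is then $1$ for the empty monomial, and otherwise it has the form $Z_0^{-1}\mathrm E\prod_a\Delta(X_a,Y_a)>0$. Hadamard's inequality gives $\Delta\le\prod_x(1+\sum_y|W_{xy}|^2)$. The rows are independent given $U$, so the numerator is at most $C^V$. The monomials in $\Xi$ that make up $\det W$ are orthogonal. Keeping one nearest-neighbour perfect matching gives $Z_0\ge(\mathrm E|\det W|^2)^q\ge J_1^{Nq}$. This proves (13).

If $f$ lives on one sublattice, then by (11) only one power of $\xi$ contributes to $\langle\Phi e^{\xi M^{aa}(f)}\rangle$. Either this is the first power, or the left side of (14) vanishes. Take $\xi=\mathcal E(f)^{-1/2}$ in (13). ∎

Since $1-\hat J(p)\ge c|p|^2$, splitting the Fourier sum at $|p|=\epsilon$ gives
$$\mathcal E(f)\le C\epsilon^{d-2}\Big(\sum|f|\Big)^2+C\epsilon^{-2}\sum f^2. \tag{15}$$
Thus $\mathcal E(f)\to0$ when $\sum|f|$ is bounded and $\max|f|\to0$.

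### B. Moment Bounds

From here to the end of Section V we assume (C). At index $k$, for $|X'|=j$ and $|Y|=k+j$, put
$$h(X',Y)=N^k\,\Delta(X\cup X',Y)/\mathcal D(X),$$
with $h=0$ if $X'$ meets $X$.

**Lemma 2.** *For every $k\ge0$ and all $j\ge0$,*
$$c_k\le\hat Z_k:=\frac{Z_k}{Z_0N^{k(q+1)}}\le C_k,\qquad\mathbb E_k\,h(X',Y)^q\le C_k^{\,j+1}. \tag{16}$$

*Proof.* The upper bound on $\hat Z_k$ follows from (3), (11) and (13) with $f=0$. So does the bound on $h$, once $\hat Z_k\ge c_k$ is known.

For the lower bound put $A=\frac2V\sum_{\mathbf x\in\Lambda_+}M^{11}_{\mathbf x}$, $\bar M=(A+\theta A)/2$ and $\mu_i=\langle\bar M^i\rangle$. The $\mu_i$ are bounded by (13). The difference $A-\bar M$ is a sum of two terms of the type in (14), with $|f|\le1/V$. Replacing one factor at a time, we find $\langle A^i\,\theta A^j\rangle=\mu_{i+j}+o(1)$. The left side is a positive semidefinite matrix, so
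$$\mu_{2k}^2\le\mu_{2k-2}\,\mu_{2k+2}+o(1).$$
By (11), $\mu_{2k}$ is a constant times $N^{-2k}\sum_{|X|=k}\mathbb E_0[\mathcal D(X)/\mathcal D(\emptyset)]$. Condition (C) says $\mu_2\ge c$. By induction every $\mu_{2k}$ is bounded below. Jensen's inequality, applied to $Z_k/Z_0=\sum_X\mathbb E_0[(\mathcal D(X)/\mathcal D(\emptyset))^q]$, gives $\hat Z_k\ge c_k$. ∎

From now on norms and inner products are normalised: $\|f\|_p^p=N^{-1}\sum|f|^p$ and $(f,g)=N^{-1}\sum\bar fg$. Let $g_x$ be the columns of the pseudo-inverse of $W^X$, with $g_x=0$ for $x\in X$. Let $u_i,v_i$ be the right and left singular vectors of $W^X$, of unit norm, with $v_i$ extended by zero on $X$. With $\sigma_i=1/(N\lambda_i)$,
$$g_x(y)=\sum_{i\ge1}\sigma_iu_i(y)\overline{v_i(x)}.$$
The matrix $G_{yx}=g_x(y)/N$ has singular values $\sigma_i$, and $GG^\dagger=N^{-1}\sum_xg_x\otimes g_x$, where $(g\otimes g)f=(g,f)g$.

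The kernel of $W^{X\cup X'}$ is the orthogonal sum of $\ker W^X$ and the span of the $g_x$ with $x\in X'$. Jacobi's identity for minors of an inverse gives
$$\operatorname{Gram}(X'):=\det\big((g_x,g_{x'})\big)_{x,x'\in X'}=N^{-|X'|}\,\mathcal D(X\cup X')/\mathcal D(X). \tag{17}$$
The minors of $W^X$ are the Plücker coordinates of its kernel, so the principal minors of $P$ are
$$\det P_{Y_0Y_0}=\sum_{Y\supset Y_0}\Delta(X,Y)/\mathcal D(X). \tag{18}$$

Apply (18) to $W^X$ and to $W^{X\cup x}$. This gives $NP_{yy}=N^{1-k}\sum_{Y\ni y}h(\emptyset,Y)$ and $|g_x(y)|^2\le N^{-k}\sum_{Y\ni y}h(x,Y)$. Since $q\ge3$,
$$\mathbb E_k(NP_{yy})^3+\mathbb E_k|g_x(y)|^6\le C_k. \tag{19}$$
In particular $\sigma_1$ and $\kappa_+$ are tight. A unit vector spanned by zero modes and by the $u_i$ with $N\lambda_i\le T$ satisfies
$$|f(y)|^2\le NP_{yy}+T^2N^{-1}\sum_x|g_x(y)|^2 .$$
Hence the supremum of $\|f\|_6$ over such vectors is tight. The same holds for the span of the corresponding $v_i$.

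### C. Equidistribution of Zero Modes

A *profile* is a colour-independent probability vector on the columns. It may depend on $X$. At index $K$, let $\Psi$ be an $N\times K$ matrix with $\Psi^\dagger\Psi=\mathbb 1$ and $\Psi\Psi^\dagger=P$. For $\ell\le K$ put
$$C_f=N\Psi^\dagger\operatorname{diag}(f)\Psi,\qquad I(f_1,\dots,f_\ell)=N^\ell\sum_{y_1,\dots,y_\ell}\prod_if_i(y_i)\,\det(P_{y_iy_j}).$$

**Lemma 3.** *If the largest entry of the profiles tends to zero, uniformly in $X$, then under $\mathbb P_K$ we have $C_f\to\mathbb 1$ in $L^2$ and $I^q\to(K!/(K-\ell)!)^q$ in $L^1$.*

*Proof.* Let $e=1/N$ be the flat profile. By (11) and (18), the one-flavour integral of
$$\frac{N^K}{(K-\ell)!}\,M_X\,M(e)^{K-\ell}\prod_iM(f_i)$$
equals $\mathcal D(X)I(f_1,\dots,f_\ell)$. Use one flavour for each factor. Then the expectation of a product of at most $q$ functions $I$ is a constant times $\hat Z_K^{-1}N^{-K}\sum_X\langle\cdots\rangle$, where the bracket contains a monomial and $Kq$ factors $M^{aa}(\text{profile})$.

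Replace the $f_i$ by $e$, one at a time. By (14)–(16) the error tends to zero. For flat profiles $I=K!/(K-\ell)!$. So the first $q$ moments of $I$ converge to the powers of this number, and Scheffé's lemma gives the second claim. The first follows from
$$\operatorname{Tr}(C_f-\mathbb 1)^2=I(f)^2-I(f,f)-2I(f)+K.\qquad∎$$

## IV. EMERGENCE OF THE HAAR MEASURE

### A. Wide Rows

Fix $0<\delta<J_1$. Let $\gamma_x$ be the Gaussian law of row $x$ given $U$. Let $\gamma_x^\delta$ be the centred Gaussian law with variances $\min(J_{xy},\delta)$, and let $\tau\le n$ be the sum of these variances. Define
$$w_x=\tau^{-q}\,\frac{d\gamma_x^\delta}{d\gamma_x}(W_{x\cdot})\quad(x\notin X),\qquad w_x=0\quad(x\in X),\qquad\rho=\frac1N\sum_xw_x. \tag{20}$$
The two laws differ only in the at most $n/\delta$ entries with $J_{xy}>\delta$. There $\gamma_x^\delta$ has the smaller variance. The mean of $\gamma_x$ is bounded and vanishes unless $J_{xy}\geq J_1$. Hence $w_x\le C_\delta$, uniformly in $L$ and $U$.

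The profile $f_x(y)=\min(J_{xy},\delta)/\tau$ is at most $1/\#\{y:J_{xy}\ge\delta\}$. Its largest entry therefore tends to zero when $L\to\infty$ and then $\delta\to0$. In this subsection, $o(1)$ and tightness refer to this double limit.

Let $K=k+\ell$. For an $\ell$-tuple $X'$ of further rows, we call $(U,X\cup X',W^{X\cup X'})$ the *reduced configuration*. Let $\Psi$ be its kernel basis, let $r$ be the $\ell\times N$ matrix of the rows $X'$, and put $\Omega=\sqrt{N/\tau}\,r\Psi$. Linear algebra gives
$$\ker W^X=\Psi\ker\Omega,\qquad\tau\,(g_x,g_{x'})=(\Omega\Omega^\dagger)^{-1}_{xx'}\quad(x,x'\in X'). \tag{21}$$
By (17), $\mathcal D(X)=\mathcal D(X\cup X')(\tau/N)^\ell\det\Omega\Omega^\dagger$. For every $\Phi\ge0$ this yields the exact identity
$$\mathbb E_k\Big[N^{-\ell}\sum_{X'}\Phi\prod_{x\in X'}w_x\Big]=\frac{\hat Z_K}{\hat Z_k}\,\mathbb E_K\mathrm E_r\big[\det(\Omega\Omega^\dagger)^q\,\Phi\big], \tag{22}$$
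where $\mathrm E_r$ draws the rows of $r$ independently from the laws $\gamma_x^\delta$.

**Lemma 4.** *(a) As a measure on pairs (reduced configuration, $\Omega$), the weight $\mathbb E_K\mathrm E_r[\det(\Omega\Omega^\dagger)^q\,\cdot\,]$ is within $o(1)$ in total variation of $c\,\mathbb P_K\otimes\mathrm{Gin}(\ell,K)$, where $c=c(\ell,K)>0$.*

*(b) Let $k\ge1$. Under $\mathbb P_k$, $\rho$ is tight in $(0,\infty)$. Draw the rows of $X'$ independently with probabilities $w_x/(N\rho)$. Up to $o(1)$ in total variation, $\Omega$ then has law $\mathrm{Gin}(\ell,K)$ and is independent of the reduced configuration. Events of the reduced configuration whose $\mathbb P_K$-probability tends to zero also have probability tending to zero here.*

*Proof.* (a) Under $\mathrm E_r$ the rows of $\Omega$ are independent Gaussians with covariances $C_{f_x}$. By Lemma 3 these tend to $\mathbb 1$ outside an event of probability $o(1)$. Off that event the weighted conditional density of $\Omega$ converges in $L^1$ to $c\,\mathrm{Gin}(\ell,K)$.

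To bound the mass of the exceptional event, note that multilinearity gives $\mathrm E_r\det\Omega\Omega^\dagger=I((f_x)_{x\in X'})$. All moments of a Gaussian polynomial of bounded degree are comparable, so $\mathrm E_r\det(\Omega\Omega^\dagger)^q\le CI^q$. This is uniformly integrable by Lemma 3.

(b) Equation (22) with $\ell=1$ gives $\mathbb E_k\rho\le C$. Let $\rho'$ be the value of $\rho$ in the reduced configuration, so $|\rho-\rho'|\le\ell C_\delta/N$. Apply (22) at index $k-1$, with $\ell=1$ and $\Phi=1\{\rho'\le\epsilon\}$. By (a),
$$c\,\mathbb P_k(\rho\le\epsilon)\le\mathbb E_{k-1}\big[\rho\,1\{\rho\le2\epsilon\}\big]+o(1)\le2\epsilon+o(1).$$
This proves tightness.

The sampled rows are distinct with probability $1-o(1)$. The sampling law has density $\rho^{-\ell}$ with respect to the left side of (22). On $\{\rho'\ge\epsilon\}$ this density is bounded and equals $\rho'^{-\ell}(1+o(1))$, and $\rho'$ depends only on the reduced configuration. Apply (a) and let $\epsilon\to0$. ∎

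### B. Isotropy of All Low Modes

Let $Q_T^+$ be the set of unit vectors $f$ on the columns with $N\|W^Xf\|_2\le T$. Let $Q_T^-$ be the set of unit vectors on the rows that vanish on $X$ and satisfy $N\|W^{X\dagger}f\|_2\le T$.

Call weights $\omega_y\in[0,C]$ *local* if each $\omega_y$ depends only on $U$ and on prescribed entries of column $y$, and each row enters at most $C$ of them. We put $\omega_y=0$ if a required entry has been deleted. Local weights on rows are defined symmetrically. Examples are bounded deterministic weights and, for fixed $\delta$, the $w_x$.

**Proposition 5.** *Let $\nu\ge0$, let $\omega$ be local, and let $\phi:\mathbb C\to\mathbb R$ be bounded and Lipschitz. Under $\mathbb P_\nu$, the oscillation of*
$$\mathcal O(f)=N^{-1}\sum\omega\,\phi(f)$$
*over $Q_T^\pm$ tends to zero in probability. The same holds for $\phi(f)=|f|^p$, $1\le p\le5$, on the part of $Q_T^\pm$ where $\|f\|_6\le T$.*

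*Proof.* The last claim follows from the first by truncation. The functional $\mathcal O$ is Lipschitz for $\|\cdot\|_2$, uniformly in $L$. Deleting boundedly many rows changes it by $O(1/N)$.

*Step 1: kernels.* Let $k\ge1$ and sample $X'$ as in Lemma 4(b). The law $\mathrm{Gin}(\ell,K)$ is invariant under unitary rotations from the right. By (21), $\ker W^X$ is therefore asymptotically a Haar distributed $k$-dimensional subspace of the $K$-dimensional reduced kernel, given the reduced configuration.

Milman's argument [20] shows that the oscillation of a 1-Lipschitz function on the unit sphere of a Haar distributed $k$-dimensional subspace of $\mathbb C^K$ tends to zero in probability as $K\to\infty$, uniformly in the function. Let $L\to\infty$, then $\delta\to0$, then $\ell\to\infty$, keeping $\omega$ fixed. We conclude that the oscillation of $\mathcal O$ on the unit sphere of $\ker W^X$ tends to zero in $\mathbb P_k$-probability.

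*Step 2: the set $Q_T^+$.* If $x_1,\dots,x_\ell$ are drawn independently with probabilities $\pi_x$, a variance computation gives
$$\mathrm E_\pi\Big\|\frac1\ell\sum_ag_{x_a}\otimes g_{x_a}-\sum_x\pi_x\,g_x\otimes g_x\Big\|_{\rm HS}^2\le\frac1\ell\sum_x\pi_x\|g_x\|_2^4. \tag{23}$$
Take $\pi_x=1/N$ and fix $\epsilon<1$. Go through the sample in order, and keep $x_a$ if $g_{x_a}$ has distance at least $\epsilon$ from the span of the vectors kept so far. The resulting tuple $X'$ has $\operatorname{Gram}(X')\ge\epsilon^{2\ell}$.

For any event $B$ of the reduced configuration, (17) gives
$$\mathbb E_\nu\Big[N^{-j}\sum_{|X'|=j}\operatorname{Gram}(X')^q\,1_B\Big]=\frac{\hat Z_{\nu+j}}{\hat Z_\nu}\,\mathbb P_{\nu+j}(B).$$
The sample has only $2^\ell$ subtuples. Step 1 therefore shows that the oscillation of $\mathcal O$ on the unit sphere of $\ker W^{X\cup X'}$ tends to zero in probability.

Let $\Pi$ be the projector onto this kernel. Every sampled $g_{x_a}$ lies within $\epsilon$ of its range. By (19) and (23), $\|(1-\Pi)G\|^2\le\epsilon^2+O(\ell^{-1/2})$ in probability. Any $f\in Q_T^+$ equals $Pf+G(NW^Xf)$, so
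$$\|(1-\Pi)f\|_2\le T\,\|(1-\Pi)G\|.$$
Choosing $\epsilon$ small and $\ell$ large proves the claim for $Q_T^+$.

*Step 3: the set $Q_T^-$.* At index $0$ the model and condition (C) are symmetric between the sublattices. So Step 2 proves the claim for $\nu=0$. For $\nu\ge1$, equation (22) with $k=0$, $\ell=\nu$ and Lemma 4(a) give
$$c\,\mathbb P_\nu(B)\le C_\delta^\nu\,\mathbb P_0(B\text{ occurs for some }X)+o(1).$$
For every $X$, the set $Q_T^-$ of $W^X$ is contained in that of the square matrix $W$. Let $B$ be the event that the oscillation exceeds $\epsilon$. The first term on the right vanishes as $L\to\infty$, and then we let $\delta\to0$. ∎

The mean of $\|f\|_4^4$ over the unit sphere of the kernel is exactly $2\kappa_+$. We define $\kappa_-=\frac12\|v_1\|_4^4$.

### C. The Non-Zero Eigenvalues

Let $\zeta_1^{(\ell)}\le\zeta_2^{(\ell)}\le\dots$ be the singular values of $2\sqrt\ell\,\Omega$ with $\Omega\sim\mathrm{Gin}(\ell,\ell+\nu)$. The matrix $\Omega\Omega^\dagger$ is a Laguerre ensemble with parameter $\nu+q$. Any finite number of the smallest $\zeta_i^{(\ell)}$ converge jointly in law to the first points $0<\zeta_1<\zeta_2<\dots$ of the Bessel process [25].

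**Proposition 6.** *For $\nu\ge1$ there is a function $\Sigma$ of the configuration such that $(\Sigma,\kappa_\pm)$ is tight in $(0,\infty)^3$ and $(\Sigma N\lambda_i)_{i\ge1}\to(\zeta_i)_{i\ge1}$ in finite-dimensional distributions, asymptotically independently of $(\Sigma,\kappa_\pm)$.*

*Proof.* Put $b=(v_1,wv_1)$ and $\Sigma^2=4\rho/(\tau b)$. Sample $X'$ as in Lemma 4(b), and compare the three operators
$$\frac\tau\ell\sum_{x\in X'}g_x\otimes g_x,\qquad\frac\tau\rho\,GwG^\dagger,\qquad\frac{\tau b}\rho\,GG^\dagger .$$
By (21), the non-zero eigenvalues of the first are those of $(\ell\,\Omega\Omega^\dagger)^{-1}$. By Lemma 4(b) they are asymptotically distributed as $4/(\zeta_i^{(\ell)})^2$. The non-zero eigenvalues of the third are $4/(\Sigma N\lambda_i)^2$.

By (21) and (22) with one row,
$$\mathbb E_\nu\,N^{-1}\sum_xw_x\tau^2\|g_x\|_2^4\le C\,\mathbb E_{\nu+1}\mathrm E_r|\Omega|^{2q-4}\le C,$$
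uniformly in small $\delta$. With (23) and the tightness of $1/\rho$, the first two operators therefore differ by $O(\ell^{-1/2})$ in probability.

Let $\Pi_T$ project onto the $v_i$ with $N\lambda_i\le T$. Then
$$\|G(w-b)G^\dagger\|\le\sigma_1^2\,\|\Pi_T(w-b)\Pi_T\|+2C_\delta\sigma_1/T .$$
Proposition 5, with $\omega=w$ and $p=2$, shows that the first term tends to zero. Since $T$ is arbitrary, the last two operators agree as $L\to\infty$ at fixed $\delta$.

Thus $\Sigma N\lambda_i$ is approximated by the $i$th singular value of $2\sqrt\ell\,\Omega$ when $L\to\infty$, $\delta\to0$ and $\ell\to\infty$ in this order. Since $\Sigma^2\ge4\rho/(nC_\delta)$, each $N\lambda_i$ is tight. This holds at every positive index. As $\sigma_1$ is also tight, $\Sigma$ is tight in $(0,\infty)$. So are $\kappa_\pm\ge\frac12$, by the $L^6$ bounds of Section III B.

It remains to prove independence. Denote quantities of the reduced configuration by primes. By Lemma 4(b), the statements already proved at index $\nu+\ell$ apply to it.

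- Since $\ker W^X$ lies in the reduced kernel, Proposition 5 at index $\nu+\ell$ gives $\kappa_+'-\kappa_+\to0$.
- The vector $v_1'$ satisfies $\|W^{X\dagger}v_1'\|_2=\lambda_1'$. For large $T$ it therefore lies in $Q_T^-$ and has $\|v_1'\|_6\le T$, with probability close to one. Proposition 5 at index $\nu$ gives $\kappa'_--\kappa_-\to0$ and $b'-b\to0$. Hence $\Sigma'^{-2}-\Sigma^{-2}\to0$.

So $(\Sigma,\kappa_\pm)$ is asymptotically a function of the reduced configuration, which is asymptotically independent of $\Omega$. Finally, let $\ell\to\infty$ and $\delta\to0$ slowly enough with $L$. ∎

## V. CENTRAL LIMIT THEOREM AND SECULAR EQUATION

### A. Gaussian Limit on the Low Modes

Let $u_{1-\nu},\dots,u_0$ be orthonormal zero modes, and put
$$\mathcal S^+_{ij}=N^{-1/2}\sum_yS_y\,\overline{u_i(y)}u_j(y),\qquad\mathcal S^-_{ij}=N^{-1/2}\sum_xS_x\,\overline{v_i(x)}v_j(x).$$
Fix $K$ and consider indices up to $K$. Propositions 5 and 6 give $\|f\|_4^4=(2\kappa_++o(1))\|f\|_2^4$, uniformly on the span of these $u_i$. Comparing coefficients of the two quartic forms,
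$$\mathrm E_S\big[\mathcal S^+_{ij}\mathcal S^+_{kl}\big]=\frac1N\sum_y\bar u_iu_j\bar u_ku_l=\kappa_+(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})+o(1). \tag{24}$$
The same holds for $\mathcal S^-$ with $\kappa_-$. Each coefficient in these sums is at most $N^{-1/6}\max_i\|u_i\|_6^2$, or the analogue for $v_i$, which tends to zero. Lindeberg's theorem applies. Conditionally on the configuration, the matrices $\mathcal S^\pm/\sqrt{\kappa_\pm}$ thus converge to independent shifted GUE matrices.

Let $m=K+\nu$ be the number of modes $u_i$. By (24) and Jensen's inequality,
$$\kappa_+m(m+1)+o(1)=\Big\|\sum_i|u_i|^2\Big\|_2^2\ge m^2 .$$
As $m$ is arbitrary, $\kappa_+\ge1-o(1)$.

### B. Decoupling of the High Modes

Take any orthonormal families $u_i,v_i$ in $\mathbb C^N$, indexed as above, and any numbers $\sigma_1\ge\sigma_2\ge\dots>0$. With $\mathsf L=(0\,|\operatorname{diag}\sigma_i^{-1})$ define
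$$F(\mathbf z)=\prod_{i\geq1}(-\sigma_i^2)\,\det\begin{pmatrix}z_++a_+\mathcal S^+&\mathsf L^T\\\mathsf L&z_-+a_-\mathcal S^-\end{pmatrix}. \tag{25}$$
For the lattice data $F=F_L$. Let $F^K$ be the same expression with only the indices $i\le K$.

Put $A_y=z_+/N+a_+S_y/\sqrt N$ and $B_x=z_-/N+a_-S_x/\sqrt N$, and write $A_Y,B_{X'}$ for products. Let $O$ be the set of zero-mode indices. For sets with $|X'|=j$ and $|Y|=\nu+j$, put
$$\mathfrak d_j(X',Y)=\sum_{|I|=j}\sigma_I\,\det u_{O\cup I}(Y)\,\overline{\det v_I(X')},\qquad\sigma_I=\prod_{i\in I}\sigma_i .$$
Then
$$F=\sum_{j\ge0}(-1)^j\sum_{X',Y}A_YB_{X'}\,|\mathfrak d_j(X',Y)|^2. \tag{26}$$
Indeed, let $\mathsf A,\mathsf B$ be the diagonal blocks in (25). Taking a Schur complement on the left and using Cauchy–Binet on the right, both sides equal
$$\sum_{|I|=|I'|}(-1)^{|I|}\sigma_I\sigma_{I'}\det\mathsf A_{O\cup I,O\cup I'}\,\det\mathsf B_{I',I}.$$
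Expanding (6) directly in its diagonal entries shows that $|\mathfrak d_j|^2=h$ for the lattice data.

Norms of functions of $(X',Y)$ refer to the uniform measure on ordered tuples, with value zero at repeated entries.

**Lemma 7.** *Suppose that (i) $\|\mathfrak d_j\|_5\le T^{j+1}$ for all $j$, and (ii) $\|f\|_5\le T\|f\|_2$ on the span of the $u_i$ with $i\le K$ and on that of the $v_i$ with $i\le K$. Then, for every $r$,*
$$\mathrm E_S\sup_{|\mathbf z|\le r}|F-F^K|\le\epsilon(K,T,r),\qquad\lim_{K\to\infty}\epsilon(K,T,r)=0 .$$

*Proof.* For sets $Y,Y'$ of size $m$ with $|Y'\setminus Y|=i$,
$$|\mathrm E_SA_Y\overline{A_{Y'}}|\le(|\mathbf z|^2/N)^mN^{-i}.$$
Given $Y$, there are at most $\binom miN^i$ such $Y'$. So the row sums are at most $(2|\mathbf z|^2/N)^m$, and likewise for $B$. The Schur test gives, for any kernel $\psi$,
$$\mathrm E_S\Big|\sum_{X',Y}A_YB_{X'}\psi(X',Y)\Big|^2\le\frac{(2|\mathbf z|^2)^{\nu+2j}}{j!\,(\nu+j)!}\,\|\psi\|_2^2. \tag{27}$$
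The mean value property turns this into a bound on suprema over compact sets.

Let $\mathfrak d_j^K$ be the part of $\mathfrak d_j$ with $I\subset\{1,\dots,K\}$. The terms of $\mathfrak d_j$ are orthogonal, with squared norms $j!(\nu+j)!\,\sigma_I^2$. Hence $j!^2\sigma_j^{2j}\le T^{2j+2}$, which gives $\sigma_j\le C_T/j$. It follows that $\|\mathfrak d_j-\mathfrak d_j^K\|_2^2\le C_{j,T}/K$.

By Minkowski's integral inequality, (ii) can be applied in one variable after another. This gives $\|\mathfrak d_j^K\|_5\le T^{\nu+2j}\|\mathfrak d_j\|_2$. So $\psi_j=|\mathfrak d_j|^2-|\mathfrak d_j^K|^2$ satisfies $\|\psi_j\|_2\le C_T^{j+1}$. Interpolation between $L^2$ and $L^5$ shows that $\|\mathfrak d_j-\mathfrak d_j^K\|_4\to0$, and hence $\|\psi_j\|_2\to0$, as $K\to\infty$ at fixed $j$. Now sum the square roots of (27) over $j$. ∎

### C. The Crossover: Proof of Theorem 2

For the lattice data, (16) and Markov's inequality show that (i) fails with probability at most $\sum_j(C/T^6)^{j+1}$. By Propositions 5 and 6, for every fixed $K$ condition (ii) holds with constant $1+\|u_0\|_5+\|v_1\|_5$, with probability tending to one. This constant is tight and does not depend on $K$. Therefore $F_L-F_L^K\to0$ in probability, locally uniformly, when $L\to\infty$ and then $K\to\infty$.

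The same truncation works for (7), uniformly in $\ell$. Put $\sigma_i=1/\zeta_i^{(\ell)}$, and take for $u_i,v_i$ independent Haar frames in an auxiliary dimension $N\to\infty$. Then $\mathcal S^\pm$ tend to shifted GUE matrices, so (25) tends to $\mathcal F_\ell$, written in the singular basis of $\Omega$. By the law of large numbers, (ii) holds on the full spans with constant $2$. Hence $\|\mathfrak d_j\|_5\le2^{\nu+2j}\|\mathfrak d_j\|_2$.

A principal $j\times j$ minor of the inverse Wishart matrix $(\Omega\Omega^\dagger)^{-1}$ has mean $\prod_{i=0}^{j-1}(\nu+q+i)^{-1}\le1/j!$. So $\sum_{|I|=j}\sigma_I^2$ has mean at most $1/j!^2$. This gives (i) with a constant that is tight uniformly in $\ell$.

For fixed $K$, the rescaling (8) of $F_L^K$ is a fixed polynomial in $\mathbf z$, $\sigma_i/\Sigma$ and $\mathcal S^\pm/\sqrt{\kappa_\pm}$. By Proposition 6 and Section V A, it has the same limit in law as $\mathcal F_\ell^K$, and it is asymptotically independent of $(\Sigma,\kappa_\pm)$. Since both truncations are uniform, these limit laws form a Cauchy sequence in $K$. Their limit $\mathcal F$ is the common limit of (7) and (8).

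The statement about eigenvalues follows from Hurwitz's theorem once we know that (9) is almost surely not identically zero. For $a=0$ this is clear from $\mathcal F=z_+^\nu\prod_i(1-z_+z_-/\zeta_i^2)$.

Now fix a real $\mathbf z$ with $a_\pm\ne0$. The function $\mathcal F_\ell(\mathbf z)$ is affine in each of the $\nu+2K$ diagonal GUE entries with index $i\le K$. The coefficient of their product is $\pm a_+^{\nu+K}a_-^K\prod_{1\le i\le K}\sigma_i^2$ times the function (25) built from the modes $i>K$ alone. By the estimates in Lemma 7, this last factor is close to $1$ in probability for large $K$, uniformly in $\ell$. Conditioning on one Gaussian entry after another, $|\mathcal F_\ell(\mathbf z)|$ is thus bounded away from zero in probability, uniformly in $\ell$. Hence $\mathcal F(\mathbf z)\ne0$ almost surely. ∎

### D. The Perturbative Regime: Proof of Theorem 1

The $j$th term of (26) is homogeneous of degree $\nu+2j$ in $\mathbf z$. The term $j=0$ is $\det(z_++a_+\mathcal S_0)$, where $\mathcal S_0$ is the zero-mode block of $\mathcal S^+$. By Theorem 2, $F_L$ is tight as an entire function. With $a=\alpha\sqrt N\to0$, Cauchy's estimates give
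$$a^{-\nu}F_L(-a\lambda,-a\lambda,a,a)=\det(\mathcal S_0-\lambda)+O(a^2)$$
in probability, locally uniformly in $\lambda$.

The zeros of the left side are the eigenvalues of $\sqrt NH/\alpha$. By Rouché's theorem, exactly $\nu$ of them remain bounded, and they approach the eigenvalues of $\mathcal S_0$. Section V A identifies the limit of $\mathcal S_0/\sqrt{\kappa_+}$ and gives the lower bound on $\kappa_+$. ∎

## VI. SCALING AND APPLICATION

### A. Examples with Long-Range Order: Proof of Theorem 3

As in [13], we combine the infrared bound with a Schwinger–Dyson equation. Let $\Gamma(\mathbf x-\mathbf y)=\langle M^{11}_{\mathbf x}M^{11}_{\mathbf y}\rangle$. It vanishes for sites of equal parity. Otherwise it is the sum of $\mathbb E_0|(W^{-1})_{yx}|^2$ over the colours at both sites. Thus (C) is equivalent to $\liminf\hat\Gamma(0)/V>0$.

Expanding (13) with $\Phi=1$ to second order gives $\hat\Gamma(p)\le1/(1-\hat J(p))$ for $p\ne0$. Both $\hat\Gamma$ and $\hat J$ change sign under the shift by $(\pi,\dots,\pi)$. Hence
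$$e:=\sum_{\mathbf y}J_{\mathbf{xy}}\Gamma(\mathbf x-\mathbf y)=\frac1V\sum_p\hat J(p)\hat\Gamma(p)\le\frac{2\hat\Gamma(0)}V+\mathcal I+o(1). \tag{28}$$

Gaussian integration by parts gives $\mathbb E_0[\Xi_{xy}(W^{-1})_{yx}]=qJ_{xy}\,\mathbb E_0|(W^{-1})_{yx}|^2$. Insert this into $\sum_yW_{xy}(W^{-1})_{yx}=1$ and sum over the colours at $\mathbf x$. Bounding the staggered term by Cauchy–Schwarz yields
$$n\le qe+t\sqrt{2dn\,e/J_1}.$$
If (10) holds and $t$ is small, then $e\ge\mathcal I+c$. Equation (28) now gives (C).

Since $|\hat J|\le|\hat R|$ and $\hat J\to0$ almost everywhere as $s\to1$, dominated convergence gives $\mathcal I\to0$ for $d\ge3$. For every $s$, Cauchy–Schwarz gives
$$\mathcal I\le\int\frac{d^dp}{(2\pi)^d}\,\frac{\hat R^2+|\hat R|}{1-\hat R^2}\le r_d+\sqrt{r_d(1+r_d)},$$
where $r_d$ is the expected number of returns of the simple random walk. As $r_4<0.24$, we have $\mathcal I<0.79$ for $d=4$. ∎

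### B. A Fixed Perturbation

In [7] the perturbation is not averaged. Here too, under the assumptions of Theorem 1, the level splittings are already universal for a typical fixed $S$. Subtract from the $\nu$ rescaled eigenvalues their mean. Their conditional law given $S$ then converges in probability to that of the traceless GUE.

To prove this, take two independent configurations and the same $S$. Let $f'$ be a normalised zero mode of the second. For the first configuration, $\min(|f'|^2,T)$ is a deterministic weight. Proposition 5 holds for any sequence of such weights, and hence uniformly in them. The $L^6$ bounds remove the cutoff $T$. So the matrix $N^{-1}\sum_y|f'|^2\bar u_iu_j$, $i,j\in O$, is asymptotically a multiple of the identity.

By polarisation in $f'$, the traceless parts of the two matrices $\mathcal S_0$ are asymptotically uncorrelated. By Lindeberg's theorem they are asymptotically independent after normalisation. The conditional expectation given $S$ of any bounded continuous statistic therefore has vanishing variance.

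### C. Width, Shift and Low-Energy Constants

In the regime of Theorem 1 the former zero modes have size $\alpha/\sqrt N$. By Theorem 2, the next eigenvalues have size $1/N$. Their ratio is of order $\alpha\sqrt V$, which is the scaling proposed in [7] to identify topological modes.

Suppose that the trace of $S_+$ is subtracted, in analogy with [7]. Then $\bar u_iu_j$ is replaced by $\bar u_iu_j-\delta_{ij}$ in (24), and $\mathcal S_0$ is asymptotically
$$\sqrt{\kappa_+}\,\mathrm{GUE}+\sqrt{(\kappa_+-1)_+}\;g\,\mathbb 1 .$$
Haar vectors have $\kappa_+=1$, which gives the pure GUE of [7]. Locality enters this law only through $\kappa_+$. That number measures the fluctuations of the local intensity, which are familiar from the sigma-model theory of wave functions [26].

In the notation of [4], the GUE blocks of (7) represent the low-energy constant $W_8$, and the Gaussian shifts represent $W_6$ and $W_7$. For $a_+=a_-$ the limit corresponds to $W_8>0$ and $W_6=W_7=-W_8/2$.

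## VII. CONCLUSION

For staggered gauge theory with Gaussian hopping, at least three flavours and a vacancy index, in $d\ge3$, chiral long-range order implies the finite Gaussian ensemble for the broadened zero modes. It also implies Wilson RMT at the critical coupling $\alpha\sim V^{-1/2}$. No Haar average is assumed. The infrared bound equidistributes the zero modes, and rare wide rows turn equidistribution into unitary invariance.

Several questions remain open:

- We have not shown that $\Sigma$ and $\kappa_\pm$ are deterministic or that $\kappa_+=\kappa_-$. The unscaled spectrum is therefore identified only as a mixture along subsequences.
- Condition (C) is proved only when the Gaussian hopping dominates. For weak four-fermion coupling it remains a hypothesis.
- The exponential tail of $J$ may be arbitrarily weak, but the argument needs it.
- The perturbation is a random potential outside the sea determinant. The gauge-field-dependent Wilson term is not covered, and neither are the other symmetry classes.

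## REFERENCES

[1] E. V. Shuryak and J. J. M. Verbaarschot, Nucl. Phys. A **560**, 306 (1993).

[2] H. Leutwyler and A. Smilga, Phys. Rev. D **46**, 5607 (1992).

[3] P. H. Damgaard, K. Splittorff and J. J. M. Verbaarschot, Phys. Rev. Lett. **105**, 162002 (2010).

[4] G. Akemann, P. H. Damgaard, K. Splittorff and J. J. M. Verbaarschot, Phys. Rev. D **83**, 085014 (2011).

[5] L. Del Debbio, L. Giusti, M. Lüscher, R. Petronzio and N. Tantalo, JHEP **02**, 011 (2006).

[6] P. H. Damgaard, U. M. Heller and K. Splittorff, Phys. Rev. D **85**, 014505 (2012).

[7] M. Kieburg, A. Mielke and K. Splittorff, arXiv:1902.01733.

[8] M. Kieburg, A. Mielke, M. Rud and K. Splittorff, arXiv:1911.11492.

[9] G. Cipolloni, L. Erdős and D. Schröder, Ann. Probab. **50**, 984 (2022).

[10] L. Benigni and P. Lopatto, Commun. Math. Phys. **391**, 401 (2022).

[11] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, preprint (2025); S. Dubova, F. Yang, H.-T. Yau and J. Yin, *Delocalization of non-mean-field random matrices in dimensions $d\ge3$*, preprint (2025).

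[12] F. Yang and J. Yin, arXiv:2612.36895.

[13] M. Salmhofer and E. Seiler, Commun. Math. Phys. **139**, 395 (1991).

[14] Y. Goto and T. Koma, Commun. Math. Phys. **404**, 1463 (2023).

[15] S. Fabbri and L. Goller, arXiv:2606.13075.

[16] K. Osterwalder and E. Seiler, Ann. Phys. **110**, 440 (1978).

[17] J. Fröhlich, B. Simon and T. Spencer, Commun. Math. Phys. **50**, 79 (1976).

[18] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978).

[19] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, Adv. Theor. Math. Phys. **21**, 739 (2017).

[20] V. D. Milman, Funct. Anal. Appl. **5**, 288 (1971).

[21] A. Frieze, R. Kannan and S. Vempala, J. ACM **51**, 1025 (2004).

[22] J. B. Kogut, J.-F. Lagaë and D. K. Sinclair, Phys. Rev. D **58**, 034504 (1998).

[23] R. Gade and F. Wegner, Nucl. Phys. B **360**, 213 (1991).

[24] E. H. Lieb, Phys. Rev. Lett. **73**, 2158 (1994).

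[25] P. J. Forrester, Nucl. Phys. B **402**, 709 (1993); C. A. Tracy and H. Widom, Commun. Math. Phys. **161**, 289 (1994).

[26] A. D. Mirlin, Phys. Rep. **326**, 259 (2000).
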